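# Splitting First-order Probabilistic Models by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The splitting theorem of de Salvo Braz, Roth and Amir rewrites a first-order probabilistic model so that all parfactors involving a group of non-query variables share one constraint system. We prove it by a single double count, with no unification, normal forms or induction. The proof applies to every ground query and every model with finite types and Boolean combinations of equality constraints. The group it produces contains every logical variable of its parfactor, and the numbers of parfactors, atoms and logical variables are bounded independently of the population sizes. The authors' further claim, that such a group can always be summed out by exchanging a sum with a product, is false. We prove that step under the missing disjointness hypothesis and obtain an exact algorithm, which may have to ground.

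## 1 Introduction

A first-order probabilistic model describes a large population with a few parameterized factors, or *parfactors*. Poole [Poo03] proposed running variable elimination directly on this description, so that one operation removes many random variables. The model must first be rewritten, since different parfactors may mention the same random variables under different constraints, and some of those variables may belong to the query.

De Salvo Braz, Roth and Amir [SRA] state as their main result, Theorem 3.3, that such a rewriting always exists. We call this the *splitting theorem*. Their argument develops three kinds of unification on top of a normal form for constraints. It then uses one induction to find a group of variables and another to make the group cover all logical variables. One of its intermediate theorems is false (Section 2.2).

We know of no later proof of this particular statement, but the closest later work supplies the tools for one. Preemptive shattering [PBK11], a variant of the shattering of [SAR05], splits each parfactor on all equalities among its variables and the named constants. Logical variables that occur in no atom are then counted out, and fusion [SAR07] multiplies the pieces with compensating exponents. The constraint processing behind these operations is analyzed in [KP09].

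This paper replaces those three transformations by one identity, Lemma 3.1, which evaluates a product over a permutation group in two ways. The splitting theorem follows by applying it to one factor from each orbit. No input constraint is ever rewritten. The ingredients have known origins: the group is a typed version of the renaming group of Bui, Huynh and Riedel [BHR12], its orbits correspond to the pieces of preemptive shattering, and the exponents are those of fusion. Our contribution is the direct proof.

Read literally, the splitting theorem could be satisfied by choosing an empty group or by grounding the whole model. Theorem 3.1 excludes both, and also gives the covering of logical variables that [SRA] calls validity.

The splitting theorem must be distinguished from the summation step that follows it in [SRA], their Theorem 3.4. That step fails as stated, so we cannot prove the resulting claim that their algorithm always avoids grounding. Sections 3.4 and 3.5 correct the step and refute the claim. The proof of the splitting theorem does not depend on those sections.

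## 2 Examples and motivation

### 2.1 Splitting by representatives

Consider the parfactor $\phi(p(X),p(Y))$ with constraint $X\neq Y$. Suppose the population consists of $c$ and $n\ge2$ other individuals, and the query is $p(c)$.

Up to renaming the other individuals, there are three kinds of ground factor. They are represented by the pairs $(c,u)$, $(u,c)$ and $(u,v)$, and they have $n$, $n$ and $n(n-1)$ members. Turn $u$ and $v$ back into logical variables, which have $n(n-1)$ joint assignments, and correct for repetitions by exponents. The weight of the model becomes

$$\prod_{\substack{X\ne Y\\ X\neq c,\ Y\neq c}}\phi(p(c),p(X))^{\frac1{n-1}}\;\phi(p(X),p(c))^{\frac1{n-1}}\;\phi(p(X),p(Y)).$$

This is a single parfactor. Its atoms $p(X),p(Y)$ describe exactly the non-query variables and contain all its logical variables. The general proof is the same calculation.

### 2.2 Why splitting unifiers do not suffice

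Theorem 3.2 of [SRA], from which the splitting theorem is derived there, asserts that a *valid splitting unifier* always exists. Its set of ground atoms must be nonempty, lie inside the ground atoms of some parfactor, and lie inside those of every parfactor that it meets. It must also cover the logical variables of these parfactors.

Take the unconstrained parfactors $\phi(p(X),q(Y))$ and $\psi(q(Y),r(Z))$, with the empty query. A candidate containing a $p$-atom is not inside the second parfactor. It must therefore miss that parfactor, so it contains only $p$-atoms. Likewise, a candidate containing an $r$-atom contains only $r$-atoms. Every candidate thus uses a single predicate, and leaves a logical variable uncovered.

Our construction avoids this obstacle because it multiplies factors as it forms the group.

### 2.3 Why summation needs a further condition

Let $\phi(1,1)=2$, and let $\phi=1$ on the other three inputs. On a population $\{u,v\}$, the parfactor $\phi(p(X),p(Y))$ with $X\ne Y$ has total weight $1+1+1+4=7$. The group $(p(X),p(Y))$ contains both logical variables. Yet moving the sum over this group inside the product gives $5^2=25$.

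Single atoms can fail too. The parfactor $\phi(r(X,Y),r(Y,X))$ with $X\neq Y$, and the atom $r(X,Y)$, satisfy the hypotheses of Theorem 3.4 of [SRA]. The true sum is again $7$, while that theorem gives $(2+r(u,v))(2+r(v,u))\in\{4,6,9\}$.

Both parfactors are known obstacles to exchanging sums and products [TFV+12, Section 4.2].

## 3 Formalization

### 3.1 Basic definitions

We work in the setting of [SRA]. Each logical variable has a *type*, which is a finite set of constants. An *atom* is a predicate applied to constants and logical variables. Ground atoms denote Boolean random variables, and inside a potential they stand for their values.

**Definition 3.1.** A *constraint system* $C$ consists of a finite set of logical variables, its *base*, and a Boolean combination of equations among these variables and constants. We write $[C]$ for the set of type-respecting assignments to the base that satisfy the formula.

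A *parseq* $E$ is a finite sequence of atoms together with a constraint system $C(E)$ whose base includes their variables. We write $[E]$ for the set of instances of these atoms under $[C(E)]$.

**Definition 3.2.** A *parfactor* $g=(\phi_g,A_g,C(g))$ consists of a parseq $Arg(g)=(A_g,C(g))$ and a non-negative real potential $\phi_g$. Its *grounding* is the function

$$[g]=\prod_{\sigma\in[C(g)]}\phi_g(A_g\sigma).$$

A *model* $G$ is a finite family of parfactors. Its random variables are $GVar(G)=\bigcup_{g\in G}[Arg(g)]$, and its distribution is proportional to its *weight* $W_G=\prod_{g\in G}[g]$. A *ground query* $Q$ is a finite set of ground atoms.

A family can always be made a set, with the same weight, by multiplying the potentials of parfactors that have the same parseq.

### 3.2 One step of elimination

The splitting theorem [SRA, Theorem 3.3] says the following. If $GVar(G)\ne Q$, there are a parseq $E$ with $[E]\cap Q=\emptyset$ and models $H'$ and $H''$ such that

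- each $h'\in H'$ has constraint system $C(E)$ and includes the atoms of $E$;
- each $h''\in H''$, called a *residual*, satisfies $[Arg(h'')]\cap[E]=\emptyset$;
- $W_{H'}W_{H''}=W_G$.

Its purpose is to justify the equation

$$\sum_{[E]}W_G=W_{H''}\sum_{[E]}W_{H'},\tag{1}$$

where the sums range over assignments of values to $[E]$. We prove the theorem next, and then turn to the remaining sum.

### 3.3 Splitting by symmetry

#### 3.3.1 Orbits of ground factors

Fix $G$ and $Q$. Let $K$ be a finite set containing every constant written in the atoms and constraint formulas of $G$ or in $Q$. Call its members *names*, and call the other members of the types *anonymous*.

Partition the members of the types into *cells*, putting two in the same cell when they belong to exactly the same types (compare [KP09, Section 4]). If distinct types are disjoint, the cells are just the nonempty types. Let $\Gamma$ be the finite group of permutations that move only anonymous individuals and preserve each cell.

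A *ground factor* is a pair $f=(g,\sigma)$ with $g\in G$ and $\sigma\in[C(g)]$. It has atoms $A_f=A_g\sigma$ and value $[f]=\phi_g(A_f)$, so $W_G=\prod_f[f]$. Its *support* $supp(f)$ is the set of anonymous individuals occurring in $A_f$. The support of a ground atom is defined in the same way.

Every $\gamma\in\Gamma$ preserves types, names and equality. Hence $\gamma f=(g,\gamma\circ\sigma)$ is again a ground factor, with atoms $\gamma A_f$. This is the only property of the input constraints that the proof uses.

**Definition 3.3.** Let $B$ be a set of anonymous individuals. For each $b\in B$, take a logical variable $X_b$ whose type is the cell of $b$. The constraint system $C_B$ has these variables as its base, and requires them to differ from each other and from all names. For a ground atom $a$ with $supp(a)\subseteq B$, the atom $\hat a$ is obtained by replacing each $b$ with $X_b$. We use the same notation for sequences of atoms.

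**Lemma 3.1.** *Let $f=(g,\sigma)$ be a ground factor with orbit $O=\Gamma f$, and let $B\supseteq supp(f)$ be a set of anonymous individuals. Then the parfactor*

$$f_B=\big(\phi_g^{\,|O|/|[C_B]|},\ \hat A_f,\ C_B\big)$$

*satisfies $[f_B]=\prod_{f'\in O}[f']$. For each atom $a$ of $f$, the instances of $\hat a$ under $[C_B]$ form the orbit $\Gamma a$.*

*Proof.* Each $\gamma\in\Gamma$ gives an assignment $\theta_\gamma:X_b\mapsto\gamma b$ in $[C_B]$, and $\hat a\theta_\gamma=\gamma a$. Every member of $[C_B]$ arises in this way, because an injection from part of a finite set into that set extends to a permutation. This proves the last assertion, and shows that $[C_B]\neq\emptyset$.

The fibers of $\gamma\mapsto\gamma f$ are the cosets of a stabilizer, so each has size $|\Gamma|/|O|$. For the same reason, each fiber of $\gamma\mapsto\theta_\gamma$ has size $|\Gamma|/|[C_B]|$. Therefore

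$$\Big(\prod_{f'\in O}[f']\Big)^{|\Gamma|/|O|}=\prod_{\gamma\in\Gamma}\phi_g(\gamma A_f)=\Big(\prod_{\theta\in[C_B]}\phi_g(\hat A_f\theta)\Big)^{|\Gamma|/|[C_B]|}.$$

Raise both ends to the power $|O|/|\Gamma|$. All exponents are positive, so zero values cause no difficulty. □

#### 3.3.2 The splitting theorem

**Definition 3.4.** A ground factor *touches* a set $S$ of ground atoms if one of its atoms is in $S$. A $\Gamma$-invariant set $S\subseteq GVar(G)\setminus Q$ is *covering* if, whenever $f$ touches $S$, each member of $supp(f)$ occurs in an atom of $f$ that lies in $S$.

Let $t$ be the number of cells. Suppose that each parfactor of $G$ has at most $k$ variables in its base and at most $\ell$ atoms, and put $N=|G|\,(|K|+t+k)^k$.

**Theorem 3.1.** *The set $GVar(G)\setminus Q$ is covering. For every covering set $S$, there are a parseq $E$, a parfactor $h$ and a model $H''$ such that:*

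1. *$[E]=S$;*
2. *$C(h)=C(E)$, and the atoms of $h$ are those of $E$ together with atoms that have no instance in $S$;*
3. *$[Arg(h'')]\cap S=\emptyset$ for every $h''\in H''$;*
4. *$\{h\}\cup H''$ has the same weight and the same random variables as $G$;*
5. *every variable in the base of $C(E)$ occurs in an atom of $E$.*

*They can be chosen with $|H''|\le N$, with at most $\ell N$ atoms in the new model, and with at most $tk$ logical variables per parfactor.*

*Proof.* Query atoms contain no anonymous individuals. Hence $GVar(G)\setminus Q$ is invariant and includes every atom of a ground factor in which an anonymous individual occurs. It is therefore covering.

Now let $S$ be covering. Choose one representative from each orbit of ground factors. Let $F'$ consist of the representatives that touch $S$, and $F''$ of the others. Put $B=\bigcup_{f\in F'}supp(f)$.

The parfactors $f_B$ with $f\in F'$ all have constraint system $C_B$. Let $h$ be the parfactor on $C_B$ that lists each of their atoms once and multiplies their potentials. Let $E$ consist of the atoms $\hat a$ of $h$ with $a\in S$, under $C_B$. Finally, let $H''=\{f_{supp(f)}:f\in F''\}$.

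The orbits partition the ground factors, so Lemma 3.1 gives (4). By the same lemma, the instances of each atom $\hat a$ form $\Gamma a$. This orbit lies inside $S$ if $a\in S$, and misses $S$ otherwise. That gives (2), (3) and $[E]\subseteq S$. By (4), each member of $S$ is an instance of some atom of the new model, and by (2) and (3) that atom belongs to $E$. This gives (1). Each $b\in B$ lies in the support of some $f\in F'$. Since $S$ is covering, $b$ occurs in an atom $a\in S$ of $f$, and so $X_b$ occurs in $\hat a$. This gives (5).

For the bounds, read an assignment one variable at a time. Record whether the value is a name (and which), a repeat of an earlier anonymous value (and which), or a new anonymous individual (and from which cell). Two assignments have the same record exactly when they lie in the same orbit. Thus there are at most $N$ orbits, and each contributes at most $\ell$ atoms. Choosing all representatives within a fixed set of at most $k$ anonymous individuals per cell gives the bound $tk$. □

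Taking $S=GVar(G)\setminus Q$ and $H'=\{h\}$ proves the splitting theorem, with $[E]$ nonempty whenever there is a variable to eliminate. Smaller covering sets give local steps, which we use in Section 3.5.

The construction does not require listing $\Gamma$ or the ground factors. One lists the records and tests the types and constraint on one assignment for each. If cell $T$ has $n_T$ anonymous members and a record uses $d_T$ of them, its orbit has size

$$\prod_T n_T(n_T-1)\cdots(n_T-d_T+1).$$

The same formula with $d_T=|B\cap T|$ gives $|[C_B]|$. The potential of $h$ can be stored as a product of at most $N$ powers of input potentials.

### 3.4 Removing the summation

Let $h$ be a parfactor with potential $\psi$ and constraint system $C$. Suppose its atoms are $E_1,\dots,E_m$, which form a parseq $E$ under $C$, followed by a sequence $R$ with no instance in $[E]$. The *inversion* of $h$ is the parfactor $h^*=(\psi^*,R,C)$, where

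$$\psi^*(r)=\sum_{d\in\{0,1\}^m}\psi(d,r).$$

Part (a) below is the familiar inversion rule [Poo03, SAR05], with the hypothesis that Theorem 3.4 of [SRA] omits.

**Theorem 3.2.**

*(a) If the atoms $E_i\theta$, for $1\le i\le m$ and $\theta\in[C]$, are all distinct, then $\sum_{[E]}[h]=[h^*]$.*

*(b) If $[h]$ is everywhere positive and $E_i\theta=E_j\theta'$ for some $i,j$ and some $\theta\ne\theta'$ in $[C]$, then $\sum_{[E]}[h]<[h^*]$ everywhere.*

*Proof.* Fix the values of the variables outside $[E]$. By distributivity,

$$[h^*]=\sum_{(d_\theta)}\ \prod_{\theta\in[C]}\psi(d_\theta,R\theta),$$

where the sum is over all arrays with one row $d_\theta\in\{0,1\}^m$ for each $\theta\in[C]$. The sum $\sum_{[E]}[h]$ consists of the terms whose arrays are *consistent*, meaning that they give equal values to equal ground atoms. In case (a), every array is consistent.

In case (b), take two assignments to $[E]$ that differ at $E_i\theta$. Fill row $\theta$ from the first and all other rows from the second. This array is inconsistent. Its term is positive, because each of its factors occurs in a positive value of $[h]$. □

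The base of $h^*$ may contain variables that no longer occur in its atoms. These need no separate counting procedure, since the next application of Lemma 3.1 absorbs them into the exponent.

### 3.5 Elimination orderings

Call $a\in GVar(G)\setminus Q$ *eliminable* if every ground factor containing $a$ has support $supp(a)$ and contains no other member of $\Gamma a$. The first requirement corresponds to Condition 2.1 of [SRA], and the second supplies the missing disjointness.

**Corollary 3.1.** *If $a$ is eliminable, one splitting and one inversion sum out the whole orbit $\Gamma a$ exactly. While non-query variables remain, perform such a step if there is one, and otherwise add one anonymous individual to $K$. This procedure terminates with a model of weight $\sum_{GVar(G)\setminus Q}W_G$.*

*Proof.* By symmetry, every member of $\Gamma a$ is eliminable, so $S=\Gamma a$ is covering. Each orbit of factors touching $S$ has a member containing $a$. Use these members as representatives in the proof of Theorem 3.1, where (1)–(5) hold for any choice. Then $B=supp(a)$, and $E$ has the single atom $\hat a$. This atom contains every variable of $C_B$, so distinct assignments give distinct instances. Theorem 3.2(a) and equation (1) show that $\{h^*\}\cup H''$ has weight $\sum_S W_G$. Its random variables are $GVar(G)\setminus S$.

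If no anonymous individual is left, then $\Gamma$ is trivial and all supports are empty, so every non-query variable is eliminable. Hence a next step always exists. Each step reduces the number of non-query variables or the number of anonymous individuals, and increases neither. □

For example, the epidemic model of [SRA, Section 2.2] has parfactors $P(epi(D))$ and $P(sick(D,X)\mid epi(D))$, and query $\{sick(cold,john),\ sick(cold,mary)\}$. For an anonymous disease $d$ and an anonymous person $u$, the atoms

$$sick(d,u),\quad sick(cold,u),\quad sick(d,john),\quad sick(d,mary),\quad epi(d),\quad epi(cold)$$

are eliminable in this order. Six steps answer the query with no new names, however large the populations are.

Adding names is a form of the usual fallback to grounding (see [KP09, Section 3.4]). The next statement shows that, with inversion alone, no choice of splitting keeps the size bounded on every model. It suffices to consider $H'=\{h\}$, since parfactors with a common constraint system multiply into one.

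**Proposition 3.1.** *Let $G_n$ consist of $\phi(p(X),p(Y))$ with $X\ne Y$, on $n\ge2$ individuals, with $\phi$ as in Section 2.3. Suppose that $[h]\,W_{H''}$ is a positive multiple of $W_{G_n}$, where $h$ has the form in Section 3.4 and $[E]$ is a nonempty subset of $GVar(G_n)$ disjoint from $GVar(H'')$. If $\sum_{[E]}[h]=[h^*]$, then $h$ has at least $n$ atoms.*

*Proof.* Since $W_{G_n}$ is positive, so is $[h]$. Choose $p(u)\in[E]$. By Theorem 3.2(b), it occurs in only one ground factor of $h$, and it occurs in none of $H''$. Changing $p(u)$ from $0$ to $1$ multiplies $W_{G_n}$ by $4^j$, where $j$ is the number of other variables equal to $1$. It must therefore multiply that one factor by $4^j$. This ratio depends on each of the other $n-1$ variables, so the factor contains all $n$ variables. □

## 4 Conclusion

The splitting theorem follows from the invariance of a model under renaming its anonymous individuals. One representative per orbit, raised to the appropriate power, gives the required parfactors directly.

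Summing out the resulting group is a separate matter. Inversion is exact when the instances of the group's atoms are distinct, but some models admit no splitting of bounded size for which it is exact. Avoiding grounding on more models takes further operations, such as counting [SAR05, MZK+08] and group inversion [TFV+12].
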